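# The Lin–Fukushima Regularization Method under Constant Positive Linear Dependence: Convergence and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lin–Fukushima method replaces a mathematical program with complementarity constraints (MPCC) by relaxed problems with parameters $t_k\downarrow0$. Hoheisel, Kanzow and Schwartz proved that limits of their stationary points are C-stationary under MPCC-MFCQ, and asked whether this assumption can be weakened. We show that a condition weaker than MPCC-CPLD suffices if the constraint gradients are Hölder continuous with an exponent larger than $1/2$. For the exponent $1/2$ the statement is false, even under MPCC-CRCQ and for strict local minimizers of the relaxed problems. The extra smoothness is needed only for certain degenerate groups of constraints, so the known theorem for $C^1$ data is a special case. The relaxed problems may be solved with an error $o(t_k^2)$, and this order is sharp. We also determine the weakest condition on the values and gradients of the constraints at the limit point that guarantees C-stationarity.

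**Key Words:** Complementarity constraints, Relaxation method, Constant positive linear dependence, C-stationarity, Inexact stationary points

**Mathematics Subject Classification:** 65K05, 90C30, 90C33

## 1 Introduction

This paper deals with the *mathematical program with complementarity constraints* (MPCC)

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad& g_i(x)\le0\quad(i=1,\dots,m),\qquad h_i(x)=0\quad(i=1,\dots,p),\\
&G_i(x)\ge0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)=0\quad(i=1,\dots,l),
\end{aligned}\tag{1}
$$

where all functions map $\mathbb R^n$ to $\mathbb R$ and are continuously differentiable. The complementarity conditions rule out the Mangasarian–Fromovitz constraint qualification (MFCQ). Relaxation methods therefore enlarge the feasible set by means of a parameter $t>0$ and study stationary points of the resulting programs as $t\downarrow0$.

The first such method was proposed by Scholtes [17]. Lin and Fukushima [13] gave a variant with fewer constraints and proved that its limit points are C-stationary under MPCC-LICQ. Hoheisel, Kanzow and Schwartz [5, Theorem 4.1] obtained the same conclusion under MPCC-MFCQ; see also [7]. Kanzow and Schwartz [10] extended it, again under MPCC-MFCQ, to $\varepsilon_k$-stationary points with $\varepsilon_k=o(t_k^2)$. To our knowledge, this is the strongest published first-order convergence result for the method.

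Some other relaxations are known to converge, when solved exactly, under the MPCC version of the constant positive linear dependence condition (CPLD) [6, 9]. Sequential optimality conditions have led to still weaker assumptions, such as AC-regularity, for several algorithms [1, 15]. A recent discussion of regularization methods can be found in [12]. Whether MPCC-MFCQ can be weakened for the Lin–Fukushima method is posed as an open question in [5, Section 6].

The difficulty is the following. If $G_i>0=H_i$ at the limit point, the KKT conditions of the relaxed problem contain a multiple of $\nabla G_i$, which is not allowed in the C-stationarity conditions. Under MPCC-MFCQ, a bound on the multipliers makes this term vanish in the limit. Without such a bound it may survive, even if all active gradients are nonzero and parallel to one fixed vector. The outcome then depends on the smoothness of the data. We prove the following.

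- Limits of $o(t_k^2)$-stationary points are C-stationary under *critical CPLD*, a condition weaker than MPCC-CPLD, provided that the gradients of certain degenerate constraints vary by $o(\|x-x^*\|^{1/2})$ near the limit $x^*$ (Theorem 4.1). This contains the results above. It also covers MPCC-CPLD with $C^2$ constraints, and arbitrary affine constraints.
- Neither $o(\|x-x^*\|^{1/2})$ nor $o(t_k^2)$ can be replaced by the corresponding $O(\cdot)$ (Examples 5.1 and 5.2).
- Like MPCC-LICQ, MPCC-MFCQ involves only values and gradients at $x^*$. Among all conditions of this kind, we identify the weakest one under which the convergence theorem holds (Theorem 5.5).

Section 2 introduces the assumptions. Section 3 analyzes approximate stationary points of the relaxed problems. Section 4 contains the convergence theorem, and Section 5 the examples and the first-order characterization.

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $\operatorname{supp}(y)$ is the support of $y$, and $y_S$ is the subvector with indices in $S$. For $\beta_k\ge0$, the relation $\alpha_k=o(\beta_k)$ means $|\alpha_k|\le\theta_k\beta_k$ with $\theta_k\to0$. In proofs we often omit the index $k$, and assertions about sequences are meant for large $k$.

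## 2 Preliminaries

Let $x^*$ be feasible for (1), and put $I_g:=\{i\mid g_i(x^*)=0\}$ and

$$
\begin{aligned}
I_{+0}&:=\{i\mid G_i(x^*)>0=H_i(x^*)\},\\
I_{00}&:=\{i\mid G_i(x^*)=0=H_i(x^*)\},\\
I_{0+}&:=\{i\mid G_i(x^*)=0<H_i(x^*)\}.
\end{aligned}
$$

The *active gradients* are $\nabla g_i$ $(i\in I_g)$, all $\nabla h_i$, $\nabla G_i$ $(i\in I_{00}\cup I_{0+})$ and $\nabla H_i$ $(i\in I_{00}\cup I_{+0})$. A subfamily is *positive-linearly dependent* if some nontrivial linear combination, with nonnegative coefficients for the $\nabla g_i$, vanishes.

**Definition 2.1** *The point $x^*$ satisfies*

(a) MPCC-MFCQ *if the active gradients are not positive-linearly dependent at $x^*$;*

(b) MPCC-CRCQ *if every subfamily of the active gradients has constant rank near $x^*$;*

(c) MPCC-CPLD *if every subfamily that is positive-linearly dependent at $x^*$ is linearly dependent at all points near $x^*$.*

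Both (a) and (b) imply (c). CPLD is due to Qi and Wei [14], and the version (c) is taken from [6].

**Definition 2.2** *The point $x^*$ is* C-stationary *if*

$$
\nabla f(x^*)+\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\sum_{i=1}^p\mu_i\nabla h_i(x^*)-\sum_{i\in I_{00}\cup I_{0+}}\gamma_i\nabla G_i(x^*)-\sum_{i\in I_{00}\cup I_{+0}}\nu_i\nabla H_i(x^*)=0
$$

*for some multipliers with $\lambda\ge0$ and $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$.*

It is convenient to absorb the signs of the multipliers into the functions. Let $(\varphi_j)_{j\in\mathcal A}$ be the family

$$
g_i\ (i\in I_g),\qquad \pm h_i\ (i=1,\dots,p),\qquad \pm G_i\ (i\in I_{00}\cup I_{0+}),\qquad \pm H_i\ (i\in I_{00}\cup I_{+0}).
$$

Members are identified with their labels, so two members may be equal as functions. All of them vanish at $x^*$. We write

$$
v_j:=\nabla\varphi_j(x^*),\qquad \mathcal A^+:=\{+G_i,+H_i\mid i\in I_{00}\},\qquad \mathcal A^-:=\{-G_i,-H_i\mid i\in I_{00}\}.
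$$

A set $J\subseteq\mathcal A$ is *admissible* if it contains no constraint with both signs and, for each $i\in I_{00}$, does not meet both $\{+G_i,+H_i\}$ and $\{-G_i,-H_i\}$. Then $x^*$ is C-stationary if and only if $-\nabla f(x^*)$ belongs to

$$
K:=\bigcup_{J\text{ admissible}}\Big\{\sum_{j\in J}y_jv_j\ \Big|\ y\ge0\Big\}.
$$

The *MPCC-linearized cone* $L$ consists of all $d\in\mathbb R^n$ with

$$
\begin{gathered}
\nabla g_i(x^*)^Td\le0\ (i\in I_g),\qquad \nabla h_i(x^*)^Td=0\ (i=1,\dots,p),\\
\nabla G_i(x^*)^Td=0\ (i\in I_{0+}),\qquad \nabla H_i(x^*)^Td=0\ (i\in I_{+0}),\\
\min\{\nabla G_i(x^*)^Td,\ \nabla H_i(x^*)^Td\}=0\ (i\in I_{00}).
\end{gathered}
$$

In particular,

$$
d\in L,\quad j\notin\mathcal A^+\quad\Longrightarrow\quad v_j^Td\le0.\tag{2}
$$

**Definition 2.3** *A* circuit *is an admissible set $S$ that is minimal with the property that $\sum_{j\in S}z_jv_j=0$ has a nonzero solution $z\ge0$. It is* critical *if there is $d\in L\setminus\{0\}$ with $v_j^Td=0$ for all $j\in S$. We say that*

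(a) critical CPLD *holds at $x^*$ if, for every critical circuit $S$, the gradients $\nabla\varphi_j(x)$ $(j\in S)$ are linearly dependent for all $x$ near $x^*$;*

(b) condition (H) *holds at $x^*$ if every member $j$ of a critical circuit that meets $\mathcal A^-$ satisfies*

$$
\|\nabla\varphi_j(x)-\nabla\varphi_j(x^*)\|=o\big(\|x-x^*\|^{1/2}\big)\qquad(x\to x^*).\tag{3}
$$

The idea of testing only those degenerate multipliers that have a critical direction comes from the directional conditions of Gfrerer [4]; see also [3].

**Remark 2.4** (a) Under MPCC-MFCQ there are no circuits, so critical CPLD and (H) hold for all $C^1$ data.

(b) MPCC-CPLD implies critical CPLD. The converse fails by Example 5.4.

(c) Condition (H) holds if the constraint gradients are Hölder continuous near $x^*$ with an exponent larger than $1/2$. It is void if $I_{00}=\emptyset$.

**Lemma 2.5** (a) *If $S$ is a circuit, the solutions of $\sum_{j\in S}z_jv_j=0$ are the multiples of one vector with positive components. In particular, every proper subfamily of $(v_j)_{j\in S}$ is linearly independent.*

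(b) *If $L\ne\{0\}$, every circuit disjoint from $\mathcal A^+$ is critical.*

(c) *If $L=\{0\}$, then $K=\mathbb R^n$.*

**Proof.** (a) By minimality, a nonzero solution $z\ge0$ has full support. If $z'$ were a solution not proportional to $z$, then $z-\theta z'$ would be a nonzero, nonnegative solution with smaller support for a suitable $\theta\in\mathbb R$.

(b) Take $d\in L\setminus\{0\}$ and $z$ as in (a). By (2), all terms of $\sum_{j\in S}z_jv_j^Td=0$ are nonpositive, so they vanish.

(c) Every local minimizer of an MPCC with affine constraint functions is M-stationary, and hence C-stationary [18]. For $\xi\in\mathbb R^n$, apply this to the minimizer $d=0$ of $-\xi^Td$ on $L$. This gives $\xi\in K$. □

The next lemma is a quantitative form of the constant rank argument, cf. [8]. Its essential feature is that the errors are measured by the values of the functions in the circuit, which may be much smaller than $\|x-x^*\|$.

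**Lemma 2.6** *Let $S$ be a circuit whose gradients are linearly dependent at all points near $x^*$. Then, near $x^*$, there are a continuous map $z^S$ with positive components and a function $\rho_S\ge0$, with $\rho_S(x)\to0$ as $x\to x^*$, such that*

$$
\begin{gathered}
\sum_{j\in S}z_j^S(x)\nabla\varphi_j(x)=0,\\
\|z^S(x)-z^S(x^*)\|\le\rho_S(x),\qquad |z^S(x^*)^T\varphi_S(x)|\le\rho_S(x)\|\varphi_S(x)\|.
\end{gathered}\tag{4}
$$

*If all members of $S$ satisfy (3), then one can achieve $\rho_S(x)=o(\|\varphi_S(x)\|^{1/2})$.*

**Proof.** If $S$ has one member, that function vanishes near $x^*$, and we take $z^S=1$, $\rho_S=0$. Otherwise fix $j_0\in S$ and put $B:=S\setminus\{j_0\}$. By Lemma 2.5(a), we can complete $u=\varphi_B(x)$ by affine functions $u'$ to a $C^1$ chart $(u,u')$ that maps $x^*$ to $0$ and a neighborhood of $x^*$ onto a product of balls.

Near $x^*$, the gradient of $\varphi_{j_0}$ lies in the span of the $\nabla\varphi_j$, $j\in B$. So $\varphi_{j_0}$ does not depend on $u'$, that is, $\varphi_{j_0}=-\psi(\varphi_B)$ with $\psi\in C^1$ and $\psi(0)=0$. Define

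$$
z^S(x):=\big(1,\nabla\psi(\varphi_B(x))\big),\qquad \omega(r):=\max_{\|u\|\le r}\|\nabla\psi(u)-\nabla\psi(0)\|,\qquad \rho_S(x):=\omega(\|\varphi_B(x)\|).
$$

The first two relations in (4) are immediate. The third follows from $z^S(x^*)^T\varphi_S(x)=\nabla\psi(0)^Tu-\psi(u)$. Positivity follows from Lemma 2.5(a) and continuity.

Now assume (3), and let $x(u)$ be the point with coordinates $(u,0)$. Then $\|x(u)-x^*\|=O(\|u\|)$. The first relation in (4), used at $x(u)$ and at $x^*$, gives

$$
\sum_{j\in B}\big(\partial_j\psi(u)-\partial_j\psi(0)\big)v_j=-\sum_{j\in S}z_j^S(x(u))\big(\nabla\varphi_j(x(u))-v_j\big)=o(\|u\|^{1/2}).
$$

As the $v_j$, $j\in B$, are linearly independent, we obtain $\omega(r)=o(r^{1/2})$. □

## 3 The Relaxation Scheme

For $t>0$, the relaxed problem of Lin and Fukushima is

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad&g(x)\le0,\qquad h(x)=0,\\
&\Phi_i^+(x;t):=G_i(x)H_i(x)-t^2\le0\quad(i=1,\dots,l),\\
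&\Phi_i^-(x;t):=t^2-(G_i(x)+t)(H_i(x)+t)\le0\quad(i=1,\dots,l).
\end{aligned}\tag*{$R(t)$}
$$

We call $\Phi_i^+$ the *upper* and $\Phi_i^-$ the *lower* constraint of the pair $i$. Let $q_1,\dots,q_{m+2l}$ list all inequality constraints of $R(t)$. The following notion is the one used in [10, 11].

**Definition 3.1** *A point $x$ is* $\varepsilon$-stationary *for $R(t)$ if there are multipliers $\lambda,\mu$ such that*

$$
\Big\|\nabla f(x)+\sum_i\lambda_i\nabla q_i(x)+\sum_i\mu_i\nabla h_i(x)\Big\|_\infty\le\varepsilon
$$

*and, for all $i$,*

$$
q_i(x)\le\varepsilon,\qquad\lambda_i\ge-\varepsilon,\qquad|\lambda_iq_i(x)|\le\varepsilon,\qquad|h_i(x)|\le\varepsilon.
$$

*For $\varepsilon=0$, the point is called* stationary.

Once MPCC-MFCQ is dropped, stationary points need not exist, even for affine data. Consider

$$
\min x_1\quad\text{s.t.}\quad x_1+x_2\le0,\qquad 0\le x_1\perp x_2\ge0.
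$$

The two relaxed constraints imply $x_1+x_2\ge-t$, so both factors $x_i+t$ are positive. The inequality of arithmetic and geometric means then shows that the origin is the only feasible point of $R(t)$. It is not stationary, because the gradients of the constraints active there are multiples of $(1,1)^T$.

Approximate stationary points are available nevertheless. The following fact is due to Andreani, Martínez and Svaiter [2]; we recall the short proof.

**Proposition 3.2** *For every $\varepsilon>0$, each neighborhood of a local minimizer $\bar x$ of $R(t)$ contains an $\varepsilon$-stationary point.*

**Proof.** Put $\Pi:=\sum_i\max\{q_i,0\}^2+\sum_ih_i^2$. Let $x_r$ minimize $f(x)+\|x-\bar x\|^2+r\Pi(x)$ on a small closed ball around $\bar x$. The minimal value is at most $f(\bar x)$, which implies $x_r\to\bar x$ and $r\Pi(x_r)\to0$ as $r\to\infty$. For large $r$, the multipliers $\lambda_i=2r\max\{q_i(x_r),0\}$ and $\mu_i=2rh_i(x_r)$ satisfy Definition 3.1. □

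For the rest of this section, let $t_k\downarrow0$ and $\varepsilon_k=o(t_k^2)$, and let $x^k\to x^*$ be $\varepsilon_k$-stationary for $R(t_k)$. By enlarging $\varepsilon_k$, we may assume $\varepsilon_k>0$. Functions without an argument are evaluated at $x^k$. The inequalities $\Phi_i^\pm\le\varepsilon$ and their sum give

$$
-\varepsilon-t(G_i+H_i)\le G_iH_i\le t^2+\varepsilon,\qquad G_i+H_i\ge-(1+o(1))t.\tag{5}
$$

Together with $g_i\le\varepsilon$ and $|h_i|\le\varepsilon$, this shows that $x^*$ is feasible for (1). The notation of Section 2 therefore applies, and we put $c_j:=\varphi_j(x^k)$.

**Lemma 3.3** *Along a subsequence, there are a fixed admissible set $J$ and vectors $y=y^k\in\mathbb R^J$ with positive components such that the following holds. The set $J$ is the disjoint union of two sets $J_0$ and $P$ and of some* lower pairs *$\{-G_i,-H_i\}$ with $i\in I_{00}$, and:*

(a) $\nabla f(x^k)+\sum_{j\in J}y_j\nabla\varphi_j(x^k)=o(1)+O\big(\sum_{j\in P}y_jc_j\big)$.

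(b) *For $j\in J_0$ we have $c_j=o(t^2)$. For $j\in P$ we have $c_j>0$ and $t^2=O(c_j)$.*

(c) *We have $J\cap\mathcal A^+\subseteq P$. If $+G_i$ or $+H_i$ lies in $J\cap\mathcal A^+$, then $G_iH_i=(1+o(1))t^2$.*

(d) *For a lower pair, the components of $y$ belonging to $-G_i$ and $-H_i$ are $\delta(H_i+t)$ and $\delta(G_i+t)$, where $\delta>0$ and $\delta|\Phi_i^-|\le\varepsilon$.*

**Proof.** Replace by zero all inequality multipliers that do not exceed $\sqrt\varepsilon/t$. This changes the gradient of the Lagrangian by $o(1)$. Each retained inequality has a positive multiplier and satisfies $|q_i|\le t\sqrt\varepsilon=o(t^2)$. Pass to a subsequence on which the retained inequalities and the signs of the $\mu_i$ are fixed.

Let $J_0$ consist of the retained $g_i$, with weights $y_j=\lambda_i$, and of the functions $\operatorname{sign}(\mu_i)h_i$ for $\mu_i\ne0$, with weights $|\mu_i|$.

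If $\Phi_i^+$ is retained, then $G_iH_i=(1+o(1))t^2$. Both factors are positive, since otherwise $G_i+H_i\le-(2+o(1))t$, contrary to (5). Hence $\Phi_i^-\le-G_iH_i$, and $\Phi_i^-$ is not retained. If $\Phi_i^-$ is retained, then $(G_i+t)(H_i+t)=(1+o(1))t^2$, and both factors are positive because their sum is positive by (5).

Let $\delta$ be the multiplier of the retained constraint of the pair $i$, if there is one. We distinguish four cases.

- *Upper constraint, $i\in I_{00}$.* Put $+G_i$ and $+H_i$ into $P$, with weights $\delta H_i$ and $\delta G_i$. As $G_i$ and $H_i$ are bounded, (b) holds.
- *Lower constraint, $i\in I_{00}$.* Form a lower pair with the weights in (d).
- *Upper constraint, $i\in I_{+0}$.* Put $j=+H_i$ into $P$ with weight $\delta G_i$. Then $c_j=(1+o(1))t^2/G_i$, and the remaining term $\delta H_i\nabla G_i$ is $O(y_jc_j)$.
- *Lower constraint, $i\in I_{+0}$.* Put $j=-H_i$ into $P$ with weight $\delta(G_i+t)$. Here $H_i+t=O(t^2)$, so $c_j=(1+o(1))t$. The remaining term $-\delta(H_i+t)\nabla G_i$ is again $O(y_jc_j)$.

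Indices in $I_{0+}$ are treated symmetrically. The resulting set $J$ is admissible, and (a)–(d) hold. □

In a lower pair, the two products $y_jc_j$ may have opposite signs and nearly cancel. The next lemma controls this cancellation and is the source of the exponent $1/2$.

**Lemma 3.4** *Fix a lower pair $\{-G_i,-H_i\}$. Along a subsequence, its members can be labelled $1$ and $2$ so that $y_1\le y_2$ and one of the following alternatives holds.*

(i) $y_1|c_1|+y_2|c_2|=O(\varepsilon)$.

(ii) $c_1=o(t^2)$ *and* $c_2=o(t^2)$.

(iii) $t^2=O(|c_1|)$, $t^2=O(|c_2|)$, *and $E_i:=\delta|c_1c_2|$ satisfies*

$$
y_1c_1+y_2c_2=E_i+O(\varepsilon),\qquad -E_i-\varepsilon\le y_1(c_1+c_2)\le\varepsilon,\tag{6}
$$

$$
y_1|c_1|^{3/2}+y_2|c_2|^{3/2}=O(E_i+\varepsilon).\tag{7}
$$

**Proof.** By symmetry we may assume $a:=G_i\ge H_i=:b$. Put $c_1=-a$ and $c_2=-b$, so that $0<y_1=\delta(b+t)\le y_2=\delta(a+t)$. With $\zeta:=ab+t(a+b)=-\Phi_i^-$, we have

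$$
\delta|\zeta|\le\varepsilon,\qquad y_1c_1=\delta(tb-\zeta),\qquad y_2c_2=\delta(ta-\zeta).\tag{8}
$$

Let $\sigma:=\max\{|a|,|b|\}$. If $|\zeta|\ge t\sigma/2$ along a subsequence, then (8) gives (i). So assume $|\zeta|<t\sigma/2$.

If $b\ge0$, then $\zeta\ge t\sigma$. If $a\le0$, then $-\zeta=t|b|+|a|(t-|b|)\ge t\sigma$. Both are excluded. Hence $a>0$ and $\beta:=-b\in(0,t)$, and $\zeta=ta-\beta(a+t)$.

If $\beta>2a$, then $-\zeta>t\beta/2=t\sigma/2$, which is also excluded. If $\beta\le a$, then $\beta(a+t)=ta-\zeta\ge ta/2$. In all cases, therefore,

$$
\tfrac14\min\{a,t\}\le\beta\le2a.
$$

If $a=o(t^2)$ along a subsequence, we obtain (ii). Otherwise $t^2=O(a)$, and consequently $t^2=O(\beta)$. In this case $E_i=\delta a\beta$, and (6) follows from the identities

$$
y_1c_1+y_2c_2=E_i-\delta\zeta,\qquad y_1(c_1+c_2)=-(1-\beta/t)(E_i+\delta\zeta).
$$

Finally, since $t=O(a^{1/2})$ and $a\to0$,

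$$
y_1a^{3/2}=\delta(t\beta+\zeta)a^{1/2}=O(E_i+\varepsilon),\qquad y_2\beta^{3/2}\le\delta\beta(a+t)(2a)^{1/2}=O(E_i).
$$

This proves (7). □

## 4 Convergence Result

We can now prove the main theorem. By Remark 2.4(a), it contains [5, Theorem 4.1] and its inexact version in [10].

**Theorem 4.1** *Let $t_k\downarrow0$ and $\varepsilon_k=o(t_k^2)$, and let $x^k$ be an $\varepsilon_k$-stationary point of $R(t_k)$ with $x^k\to x^*$. Then $x^*$ is feasible for (1). If critical CPLD and (H) hold at $x^*$, then $x^*$ is C-stationary.*

**Proof.** Feasibility was shown in Section 3. By Lemma 2.5(c), we may assume $L\ne\{0\}$. Apply Lemma 3.3, and then Lemma 3.4 to each lower pair, assigning one of the types (i)–(iii) to it. Put

$$
E:=\sum_{j\in P}y_jc_j+\sum_{\text{pairs of type (iii)}}E_i\ \ge0.
$$

The error in Lemma 3.3(a) is $o(1)+O(E)$. We shall estimate $E$ by multiplying $y$ with a suitable modification $w$ of the vector $c$.

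After passing to a subsequence, each $j\in J$ is either *small*, meaning $c_j=o(t^2)$, or *large*, meaning $t^2=O(|c_j|)$. Let $\mathcal C$ be the set of critical circuits contained in $J$. By critical CPLD, Lemma 2.6 applies to each $S\in\mathcal C$. Choose $j(S)\in S$ with maximal $|c_j|$; we may assume that it does not depend on $k$.

*Step 1: Correcting the nonlinearity.* For a constant $M>0$, define

$$
e_j:=M|c_j|\sum_{S\in\mathcal C:\ j(S)=j}\rho_S(x^k)\qquad(j\in J).
$$

Since $\|c_S\|\le|J|^{1/2}|c_{j(S)}|$, the last relation in (4) shows that, for $M$ large enough,

$$
z^S(x^*)^T(c-e)_S\le0\qquad(S\in\mathcal C).\tag{9}
$$

We always have $e_j=o(|c_j|)$. If $j$ belongs to a lower pair, every circuit with $j(S)=j$ meets $\mathcal A^-$. Then (H) and Lemma 2.6 give $e_j=o(|c_j|^{3/2})$.

A large index belongs to $P$ or to a pair of type (i) or (iii). Using (7) for type (iii), we obtain

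$$
\sum_{j\text{ large}}y_je_j=o(E+\varepsilon).\tag{10}
$$

*Step 2: Rounding.* Consider the following finitely many linear forms in $u\in\mathbb R^J$:

- the coordinates $u_j$;
- the sum $u_1+u_2$ for each lower pair;
- the form $z^S(x^*)^Tu_S$ for each $S\in\mathcal C$.

Along a subsequence, each such form $\ell$ satisfies either $\ell(c-e)=o(t^2)$ or $t^2=O(|\ell(c-e)|)$. Let $w$ be the orthogonal projection of $c-e$ onto the common kernel of the forms of the first kind. This subspace does not depend on $k$, so $w=c-e+o(t^2)$. Thus $\ell(w)=0$ for forms of the first kind, and $\ell(w)=(1+o(1))\ell(c-e)$ for the others. In particular,

$$
w_j=0\quad(j\text{ small}),\qquad w_j=(1+o(1))c_j\quad(j\text{ large}),\tag{11}
$$

and (9) gives

$$
z^S(x^*)^Tw_S\le0\qquad(S\in\mathcal C).\tag{12}
$$

*Step 3: A lower bound for $y^Tw$.* By (11), an index $j\in P$ contributes $(1+o(1))y_jc_j$ to $y^Tw$. The set $J_0$ and the pairs of type (ii) contribute nothing, and the pairs of type (i) contribute $O(\varepsilon)$.

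For a pair of type (iii), put $X:=y_1(c_1+c_2)$ and $Y:=(y_2-y_1)c_2$. By (6),

$$
X+Y=E_i+O(\varepsilon),\qquad X\le\varepsilon,\qquad |X|+|Y|=O(E_i+\varepsilon).
$$

Hence $(y_2-y_1)w_2=Y+o(E_i+\varepsilon)$. By Step 2, the number $y_1(w_1+w_2)$ is either $0$, which is at least $X-\varepsilon$, or it equals

$$
(1+o(1))\big(X-y_1(e_1+e_2)\big)=X+o(E_i+\varepsilon).
$$

Here we used $y_1\le y_2$, the bound $e_j=o(|c_j|^{3/2})$, and (7). In both cases,

$$
y_1w_1+y_2w_2=y_1(w_1+w_2)+(y_2-y_1)w_2\ge(1-o(1))E_i-O(\varepsilon).
$$

Summation yields

$$
y^Tw\ge(1-o(1))E-O(\varepsilon).\tag{13}
$$

*Step 4: Removing the critical circuits.* We use the classical decomposition into elementary vectors, cf. [16], and extend each $z^S$ by zeros to $\mathbb R^J$. Start from $y$. As long as the support of the current vector contains some $S\in\mathcal C$, subtract the largest multiple of $z^S(x^k)$ that preserves nonnegativity. Each subtraction reduces the support, so we arrive at

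$$
y=\tilde y+\sum_{S\in\mathcal C}\alpha_Sz^S(x^k),\qquad\tilde y\ge0,\quad\alpha_S\ge0,
$$

where $\operatorname{supp}(\tilde y)$ contains no critical circuit. Moreover, $\alpha_S=O(y_{j(S)})$, because $z^S(x^k)$ converges to a vector that is positive on $S$.

If $j(S)$ is small, then all members of $S$ are small and $w_S=0$. If $j(S)$ is large, then (4), (11) and (12) give

$$
\alpha_Sz^S(x^k)^Tw\le\alpha_S\rho_S(x^k)\|w_S\|=O\big(y_{j(S)}e_{j(S)}\big).
$$

By (10), therefore, $y^Tw\le\tilde y^Tw+o(E+\varepsilon)$. Together with (13), this proves the key estimate

$$
E\le2|\tilde y^Tw|+O(\varepsilon).\tag{14}
$$

Since $w\to0$, Lemma 3.3(a) and the first relation in (4) now imply

$$
\nabla f(x^k)+\sum_{j\in J}\tilde y_j\nabla\varphi_j(x^k)=o(1+\|\tilde y\|).\tag{15}
$$

If $\tilde y$ has a bounded subsequence, we can pass to the limit in (15). As $J$ is admissible, we obtain $-\nabla f(x^*)\in K$, which is the assertion.

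*Step 5: Excluding $\|\tilde y\|\to\infty$.* Suppose that $\|\tilde y\|\to\infty$ and, along a subsequence, $\tilde y/\|\tilde y\|\to\bar y$. By (15), $\sum_j\bar y_jv_j=0$. So $\operatorname{supp}(\bar y)$ contains a circuit $S$. For large $k$ we have $S\subseteq\operatorname{supp}(\tilde y)$, so $S$ is not critical. By Lemma 2.5(b), it meets $\mathcal A^+$.

Put $s:=\|x^k-x^*\|$. By Lemma 3.3(c), some $i\in I_{00}$ satisfies $(1+o(1))t^2=G_iH_i=O(s^2)$. Thus $s>0$ and $t=O(s)$. We may assume that $(x^k-x^*)/s$ converges to a unit vector $d$.

Then $c_j/s\to v_j^Td$ for all $j\in J$. By (11) and $t^2=o(s)$, also $w_j/s\to v_j^Td$. Consequently,

$$
\frac{\tilde y^Tw}{s\|\tilde y\|}\to\sum_{j\in J}\bar y_jv_j^Td=0,
$$

and (14) improves to $E=o(s\|\tilde y\|)$. For $j\in S\cap\mathcal A^+\subseteq P$, we have $0\le\tilde y_jc_j\le E$ and $\bar y_j>0$. Hence $c_j=o(s)$, that is,

$$
v_j^Td=0\qquad(j\in S\cap\mathcal A^+).\tag{16}
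$$

Applying Lemma 3.3(c) to such an index, we find $t^2=o(s)\,O(s)$. So $t=o(s)$.

We claim that $d\in L$. The conditions on $g$ and $h$ follow from $\varepsilon=o(s)$. For $i\in I_{+0}$, (5) gives $H_i=O(t)=o(s)$, and $I_{0+}$ is symmetric. For $i\in I_{00}$, divide the two parts of (5) by $s^2$ and $s$, respectively. In the limit, $\nabla G_i(x^*)^Td$ and $\nabla H_i(x^*)^Td$ have product zero and a nonnegative sum. This proves the claim.

By (2) and (16), $v_j^Td\le0$ for all $j\in S$. A combination of these $v_j$ with positive coefficients vanishes, so $v_j^Td=0$ for all $j\in S$. Thus $S$ is critical, a contradiction. □

**Corollary 4.2** *Let $t_k\downarrow0$ and $x^k\to x^*$. Suppose that the $x^k$ are $\varepsilon_k$-stationary points of $R(t_k)$ with $\varepsilon_k=o(t_k^2)$, or local minimizers of $R(t_k)$. Then $x^*$ is C-stationary in each of the following cases.*

(a) *MPCC-CPLD holds at $x^*$, and the constraint gradients are Hölder continuous near $x^*$ with an exponent larger than $1/2$.*

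(b) *MPCC-CPLD holds at $x^*$, and $I_{00}=\emptyset$.*

(c) *All constraint functions are affine.*

**Proof.** By Proposition 3.2, local minimizers can be replaced by $t_k^3$-stationary points within distance $t_k$. Now apply Theorem 4.1 and Remark 2.4, noting that (c) is a special case of (a). □

**Remark 4.3** Suppose that the family of all $\nabla h_i$ has constant rank near $x^*$. Then it suffices to check the assumptions of Theorem 4.1 after deleting equations so that the remaining gradients form a basis of the span at $x^*$. Indeed, $\sum_i\mu_i\nabla h_i(x^k)$ can be rewritten in terms of the remaining gradients, and Definition 3.1 imposes no other condition on $\mu$.

## 5 Examples and Sharpness

In all examples, $x^*$ is the origin. The first one shows that $o$ cannot be replaced by $O$ in (3).

**Example 5.1** Define

$$
\kappa(u):=\begin{cases}\sqrt u\,\exp(\sin\ln u),&u>0,\\0,&u\le0,\end{cases}\qquad\qquad\psi(u):=-\frac{u}{1+\kappa(u)}.
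$$

For $u\downarrow0$, we have $\psi'(u)+1=O(u^{1/2})$ and $\psi''(u)=O(u^{-1/2})$. Thus $\psi\in C^1$, $\psi'(0)=-1$, and $\psi'$ is Hölder continuous near $0$ with exponent $1/2$. Consider

$$
\min\,-x_2\quad\text{s.t.}\quad0\le x_1\perp\psi(x_1)\ge0,\qquad0\le1+x_2\perp x_1\ge0.
$$

Near the origin, all active gradients are nonzero multiples of $(1,0)^T$, so MPCC-CRCQ holds. Since $\nabla f=(0,-1)^T$ is not in their span, the origin is not C-stationary.

Put $t_k:=e^{-\pi k}$ and $x^k:=(t_k^2,0)$. Then $\kappa(t_k^2)=t_k$ and $\kappa'(t_k^2)=3/(2t_k)$. For the first pair,

$$
\Phi_1^-(x;t_k)=-\frac{x_1\big(t_k\kappa(x_1)-x_1\big)}{1+\kappa(x_1)}.
$$

The function $t_k\kappa(u)-u$ vanishes at $u=t_k^2$ and has derivative $1/2$ there. Near $x^k$, the constraint $\Phi_1^-\le0$ is therefore equivalent to $x_1\ge t_k^2$. The only other constraint active at $x^k$ is $(1+x_2)x_1\le t_k^2$. Together they force $x_2\le0$, with equality only at $x^k$, and their gradients at $x^k$ are linearly independent.

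So $x^k$ is a strict local minimizer and an exact stationary point of $R(t_k)$, and $x^k\to0$. Hence Corollary 4.2(a) fails for the exponent $1/2$.

The next example shows that the tolerance cannot be enlarged.

**Example 5.2** For any $\theta>0$, consider the problem with affine data

$$
\min\,-x_2\quad\text{s.t.}\quad\theta x_1=0,\qquad0\le1+x_2\perp x_1\ge0.
$$

The point $(t^2,0)$ is $\theta t^2$-stationary for $R(t)$, with multiplier $t^{-2}$ for the upper constraint and $-t^{-2}/\theta$ for the equation. Its limit is not C-stationary.

Two other familiar weakenings of MPCC-MFCQ do not suffice, even for quadratic data and exact stationary points.

**Example 5.3** (a) Consider

$$
\min\,-x_3\quad\text{s.t.}\quad x_3^2-x_1-x_2\le0,\qquad0\le x_1\perp x_2\ge0.
$$

The nonzero multipliers that annihilate the active gradients at the origin have $\gamma=\nu=-\lambda<0$, which violates the sign conditions of M-stationarity. So the no nonzero abnormal multiplier condition (NNAMCQ) holds, and with it a local error bound for the feasible set.

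The point $(t,t,\sqrt{2t})$ is stationary for $R(t)$, with $\lambda=1/(2\sqrt{2t})$ and multiplier $\lambda/t$ for the upper constraint. Its limit is not C-stationary, since all active gradients there have third component zero.

(b) Consider

$$
\min\,x_1-x_2\quad\text{s.t.}\quad x_1^2-x_2^2=0,\qquad0\le x_1\perp x_2\ge0.
$$

There are no constraints $g_i$, and the full family of active gradients has constant rank. The point $(t,t)$ is stationary for $R(t)$ with $\mu=-1/(2t)$. At the origin, necessarily $\gamma=1$ and $\nu=-1$, so C-stationarity fails.

We next compare our assumptions with AC-regularity [1]. This condition requires the cone formed like $K$, but with gradients evaluated at $x$, to be outer semicontinuous at $x^*$. It holds in Example 5.1, so it is not sufficient for the Lin–Fukushima method with $C^1$ data. On the other hand, Theorem 4.1 applies to problems that violate it.

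**Example 5.4** Let $g_1=-x_1-x_2^2$, $g_2=x_2-x_1$, $G_1=x_1$ and $H_1=x_2$. The only circuit is $\{g_1,+G_1\}$, and $L=\mathbb R_+\times\{0\}$. This circuit is not critical, so critical CPLD and (H) hold.

MPCC-CPLD fails, because $\nabla g_1$ and $\nabla G_1$ are linearly independent for $x_2\ne0$. Moreover, $K=\{\xi\mid\xi_1\le0\text{ or }\xi_2\ge0\}$. For every $x_2>0$, the vector $(1,-1)^T\notin K$ is a nonnegative combination of $\nabla g_1(x)$ and $\nabla G_1(x)$. Thus AC-regularity fails as well.

The cones $K$ and $L$ and the critical circuits depend only on the values and gradients of the constraints at $x^*$. Our last result describes exactly when this information guarantees convergence to a C-stationary point.

**Theorem 5.5** *Prescribe the values and gradients of $g,h,G,H$ at a point $x^*$ so that $x^*$ is feasible. Then the following statements are equivalent.*

(a) *Either $K=\mathbb R^n$, or there is no critical circuit.*

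(b) *For all $C^1$ constraint functions with these values and gradients and every $f\in C^1$, the point $x^*$ is C-stationary whenever it is the limit of $\varepsilon_k$-stationary points of $R(t_k)$ with $t_k\downarrow0$ and $\varepsilon_k=o(t_k^2)$.*

(c) *Statement (b) holds for $C^\infty$ constraint functions, linear $f$, and $\varepsilon_k=0$.*

**Proof.** If $K=\mathbb R^n$, then $x^*$ is C-stationary for every $f$. If there is no critical circuit, the assumptions of Theorem 4.1 are void. So (a) implies (b), and (b) clearly implies (c).

Assume that (a) fails, and let $x^*=0$. Choose $\xi\notin K$ and put $f(x):=-\xi^Tx$, so that $x^*$ is not C-stationary. Let $S$ be a critical circuit, with positive coefficients $z$ and a unit vector $d$ as in Definition 2.3. Put

$$
s_k:=2^{-k},\qquad x^k:=s_kd,\qquad\tau_k:=\exp(-1/s_k),\qquad t_k:=\tau_k^2.
$$

We start with the affine functions having the prescribed data. Since $d\in L$, the point $x^k$ is feasible for this affine MPCC when $k$ is large, and all members of $S$ vanish at $x^k$. We shall change the values and gradients at $x^k$ by $O(\tau_k)$ so that $x^k$ becomes stationary for $R(t_k)$.

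Consider a pair $i$ that contributes to $S$. Its members in $S$ have a common sign; denote their coefficients by $z_G$ and $z_H$. Define positive numbers $a,b,\delta$ with $ab=t^2$ as follows.

- If both functions occur in $S$, put $a:=t\sqrt{z_H/z_G}$, $b:=t^2/a$ and $\delta:=z_H/a$. Then $\delta a=z_H$ and $\delta b=z_G$.
- If only $\pm H_i$ occurs, put $a:=G_i(x^k)+\tau$, $b:=t^2/a$ and $\delta:=z_H/a$. Then $\delta a=z_H$, $b\le\tau^3$ and $\delta b=O(\tau^2)$.
- If only $\pm G_i$ occurs, proceed symmetrically.

If the sign is positive, prescribe the new values $(G_i,H_i)(x^k)=(a,b)$. The upper constraint is then active, with gradient $b\nabla G_i+a\nabla H_i$, and the lower constraint is satisfied.

If the sign is negative, prescribe $(a-t,b-t)$. The lower constraint is then active, with gradient $-b\nabla G_i-a\nabla H_i$. The upper constraint is satisfied because $G_iH_i=-t(a+b-2t)\le0$.

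All other values are kept. Thus the values change by $O(\tau)$, and $x^k$ is feasible for $R(t_k)$.

Give the multiplier $\delta$ to each of these active constraints. Give the multiplier $z_j$ to a member $g_i$ of $S$, the multiplier $\pm z_j$ to $h_i$ if $\pm h_i\in S$, and zero to all other constraints. With the old gradients, the resulting combination of constraint gradients is

$$
\sum_{j\in S}z_jv_j+r_k=r_k,\qquad r_k=O(\tau_k).
$$

Fix $j_0\in S$. Its gradient enters this combination with coefficient exactly $z_{j_0}$. Prescribe

$$
\nabla\varphi_{j_0}(x^k):=v_{j_0}+(\tau_k\xi-r_k)/z_{j_0},
$$

and keep all other gradients. The combination becomes $\tau_k\xi$. Dividing the multipliers by $\tau_k$ shows that $x^k$ is stationary for $R(t_k)$.

It remains to realize these changes. Let $\chi\in C^\infty$ equal $1$ near $0$ and have support in the open ball of radius $1/4$. To each constraint function, add

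$$
\sum_k\chi\big((x-x^k)/s_k\big)\,\ell_k(x),
$$

where $k$ runs over the large indices and $\ell_k$ is the affine function carrying the required changes of value and gradient at $x^k$. The summands have disjoint supports, and their derivatives of order $N$ are $O(\tau_ks_k^{-N})$. Since $\tau_k$ decays faster than every power of $s_k$, the sum is $C^\infty$ and vanishes at $0$ together with all its derivatives. The prescribed data at $x^*$ are thus preserved, and (c) fails. □

Example 5.4 has $K\ne\mathbb R^n$ and no critical circuit, although MPCC-MFCQ fails. So condition (a) is strictly weaker than MPCC-MFCQ even apart from the trivial case $K=\mathbb R^n$.

## 6 Final Remarks

The question of Hoheisel, Kanzow and Schwartz has a positive answer. Critical CPLD, and in particular MPCC-CPLD, can replace MPCC-MFCQ provided that (H) holds, and the exponent in (H) is sharp.

The threshold has a simple interpretation. On the lower boundary curve, at distance $a\ll t$ from the origin, $G_i+H_i$ is of order $a^2/t$. A Hölder exponent $\alpha$ permits perturbations of order $a^{1+\alpha}$. The smallest scale that the proof has to resolve is $a\approx t^2$, which is the width of the relaxation on the upper side of a pair that is not biactive. At that scale the two quantities balance exactly for $\alpha=1/2$.

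Theorem 5.5 settles the question for conditions on first-order data at the limit point. We do not claim that critical CPLD is necessary for an individual problem. An explicit description of all constraint systems for which the method has only C-stationary limits remains open.
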